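# Overloaded Switchback Experiments: Sharp Rate Tradeoffs and Ramp Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ switchback experiments that run simultaneously on one market for a fixed time $T$. We assume a constant baseline and additive, time-invariant effects whose carryover lasts at most a known time $h$. The data are $n$ events with a known density and independent Gaussian errors. Suppose $T/h>1$ is not an integer, and let $J=\lfloor T/h\rfloor$. When $K>J$, no fixed-duration design on a shared grid identifies all $K$ global average treatment effects. We show that consistent estimation is nevertheless possible, and we determine all attainable rates for fixed $K$, $T$ and $h$. For every design, including adaptive ones, and every estimator, the product of the $K$ worst-case mean-squared errors is at least a constant times $n^{-J}$. Conversely, any rates $n^{-\alpha_k}$ with $0\le\alpha_k\le1$ and $\sum_k\alpha_k\le J$ are attained by a binary design whose number of switches is bounded independently of $n$. The minimax value of the largest mean-squared error is therefore of order $n^{-\min(1,J/K)}$. We also give an explicit Bayes lower bound under a Brownian prior and extend the rates to unknown periodic baselines.

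## 1. Introduction

Product teams on a ride-hailing platform often test their changes in the same city during the same weeks. Each team turns its intervention on and off, and each switch starts a transient that the other teams also observe. The platform records a very large number of events, but it has only one time axis on which to separate these transients.

Xiong, Chin and Taylor (2024) give a continuous-time, event-level framework for this setting. They describe carryover by a cumulative effect curve (CEC), whose limit is the global average treatment effect (GATE). Most of their estimated curves are not monotone. They decompose the mean-squared error (MSE) of the Horvitz–Thompson estimator and use the decomposition to select a design, which lowers the MSE by 33% in their case study.

In that decomposition, the terms due to carryover and to simultaneous experiments do not shrink as the number of events grows. We ask how much of this error is unavoidable when the platform may coordinate all schedules and use any estimator.

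The answer is easy when the horizon is long enough to launch the interventions one at a time and wait for each transient to end. We call the market *overloaded* when it is not. Counting parameters suggests that an overloaded market cannot reveal all the GATEs, and on a fixed shared grid this is correct. With freely chosen switching times, overload only slows the rate of convergence.

### 1.1. Summary of Contributions

Our results concern the additive, finite-carryover model with independent Gaussian errors of Section 2. Let $J=\lfloor T/h\rfloor$ be the number of carryover durations that fit in the horizon.

First, we prove a lower bound over all designs and estimators:
$$\prod_{k=1}^K \mathrm{MSE}_k\ \ge\ c\,n^{-\min(J,K)} .$$
It holds even for smooth CECs and adaptive designs.

Second, we construct *ramp designs* that match this bound when $T/h>1$ is not an integer. The total exponent $J$ can be divided among the experiments in any way that gives each at most one. For example, a horizon that holds two carryover durations supports three experiments, each with MSE of order $n^{-2/3}$.

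Third, we give two extensions. One is a Bayes lower bound under a Brownian prior on the CECs, with explicit constants that do not depend on $K$. The other shows that an unknown baseline of period $P$ replaces $T$ by $T-P+h$ in the rates.

These results describe a statistical limit. The constants in our construction are large, and we do not propose it for deployment as it stands.

### 1.2. Related Work

The closest work is Xiong et al. (2024) and its preliminary version (Xiong et al. 2023). We take from them the event-stream model, the CEC and the problem of simultaneous interventions. They allow time-varying and non-additive effects, and analyze one estimator under independently drawn designs. We use a narrower outcome model and optimize over all joint designs and estimators.

Most optimality results for switchbacks concern one intervention. Bojinov et al. (2023) derive minimax randomization points for the Horvitz–Thompson estimator. Hu and Wager (2022) study burn-in under geometric mixing. Hu (2026) lowers the worst-case error by optimizing the distribution of run lengths. Liang and Recht (2023) and Guo and Liang (2026) use impulse-response models, of which ours is a continuous-time version with several inputs. The latter optimize Markov designs for least squares over a long horizon.

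In system identification, Camlibel et al. (2024) find the shortest noise-free experiment that identifies a discrete-time linear system. We consider noisy experiments below the parameter-counting threshold and estimate only the long-run gains. To our knowledge, neither the fractional rates nor the product lower bound has appeared before.

Several tools are borrowed. The lower bound uses the composition formula of total positivity (Karlin 1968) and the Phragmén–Lindelöf principle. The design combines the wrap-around scheduling rule of McNaughton (1959) with layered amplitudes, as in superposition coding (Cover 1972). Its binary implementation uses polynomial reproduction by splines (Schoenberg 1946) and the Chinese remainder argument that produces blocks of invisible lattice points (Apostol 1976, Chapter 5).

## 2. Problem Setup

There are $K$ experiments on $[0,T]$. The assignment $W_k(t)\in\{0,1\}$ of experiment $k$ is right-continuous, has finitely many switches, and is zero for $t<0$.

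**Assumption 2.1 (Additive effects with finite carryover).** For a known $h>0$, the market outcome is
$$Y_t=b+\sum_{k=1}^K (g_k*W_k)(t),\qquad (g_k*W_k)(t)=\int_{[0,h]}W_k(t-u)\,g_k(du).$$
The baseline $b\in[-1,1]$ is unknown. Each kernel $g_k$ is an unknown signed measure of total variation at most one.

This is a time-invariant, finite-duration form of the carryover kernel assumption and the additivity condition of Xiong et al. (2024). An atom of $g_k$ at zero is an instantaneous effect.

**Assumption 2.2 (Events).** The event times $t_1,\dots,t_n$ are independent draws from a known density $f$ on $[0,T]$, with $f\ge f_{\min}>0$. The event outcomes are $Y^{(i)}=Y_{t_i}+\varepsilon^{(i)}$. The errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the event times.

### 2.1. Estimands

The CEC of experiment $k$ is $u\mapsto g_k([0,u])$, and its GATE is the final value
$$\delta_k=g_k([0,h]).$$

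### 2.2. Designs and Post-Experiment Estimation

A design may coordinate the $K$ assignments in any way. The assignments at time $t$ may depend on external randomness, on all event times, and on the outcomes of events strictly before $t$. An estimator may use all the data. Both may depend on $n$. We write
$$\mathrm{MSE}_k=\sup_{b,g_1,\dots,g_K}\mathbb E(\hat\delta_k-\delta_k)^2 .$$

Throughout, $J=\lfloor T/h\rfloor$ and $\nu=n^{-1/2}$. Unless stated otherwise, positive constants $c$ and $C$ depend only on $K,T,h,\sigma$ and $f_{\min}$.

### 2.3. Ramp Designs

Suppose $J\ge1$ and $T>Jh$. Rescale time so that $T=J$, and hence $h<1$. We call $[j-1,j)$ *window* $j$.

Choose exponents $\alpha_k\in(0,1]$ with sum at most $J$. Put $\beta_0=0$ and $\beta_k=\alpha_1+\dots+\alpha_k$. Each experiment falls in exactly one of two cases, which determine its amplitudes $a_{jk}$.

- Experiment $k$ is *interior to window $j$* if $j-1\le\beta_{k-1}<\beta_k\le j$. Then $a_{jk}=\nu^{\beta_{k-1}-j+1}$.
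- Experiment $k$ *straddles* the integer $j$ if $\beta_{k-1}<j<\beta_k$. Then $a_{jk}=\nu^{1-\alpha_k}$ and $a_{j+1,k}=1$.

All other amplitudes are zero.

In window $j$, experiment $k$ is off if $a_{jk}=0$. Otherwise it switches so that a local average of its assignment is a polynomial of degree $k$ in time, with leading coefficient $a_{jk}$. Lemma A.3 shows that a bounded number of switches achieves this exactly.

## 3. A Case Study with Two and Three Experiments

Two small cases show how the design works. In this section only, we allow fractional assignments and measure $t$ from the start of each window. After the first $h$ units of a window, the outcome is a polynomial in $t$. Its coefficients can be estimated with error $O(\nu)$.

**Example 3.1 (Two experiments, one window).** Use the inputs $t$ and $at^2$. The outcome is
$$\text{constant}+\Big(\delta_1-2a\int u\,g_2(du)\Big)t+a\delta_2t^2 .$$
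The quadratic coefficient gives $\delta_2$ with error $O(\nu/a)$. The linear coefficient gives $\delta_1$ with error $O(a+\nu)$. With $a=\nu^{1/2}$, both MSEs are $O(n^{-1/2})$.

**Example 3.2 (Three experiments, two windows).** Use the inputs $(t,at^2,0)$ in the first window and $(0,t^2,at^3)$ in the second. Let $Z_1$ and $Z_2$ be the outcome polynomials. Their top coefficients give $\delta_2$ and $\delta_3$ with error $O(\nu/a)$.

In $Z_1-aZ_2$, the second experiment cancels and the third has amplitude $a^2$. The linear coefficient therefore gives $\delta_1$ with error $O(a^2+\nu)$. With $a=\nu^{1/3}$, all three MSEs are $O(n^{-2/3})$.

## 4. Analysis of Overloaded Switchbacks

All proofs are in Appendix A. Assumptions 2.1 and 2.2 hold except where a statement modifies them.

### 4.1. Fixed-Duration Designs

We start with the obstruction that parameter counting predicts.

**Proposition 4.1 (Error floor on a shared grid).** Suppose $Kh\ge T$, and all assignments are constant on each of the same $M$ equal intervals. For every realized assignment, there are kernels with $\delta\neq0$ for which $Y_t=b$ on $[0,T)$. Moreover, every such design and every estimator have $\max_k\mathrm{MSE}_k\ge c_M$, where $c_M>0$ does not depend on $n$.

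### 4.2. Main Results

**Theorem 4.1 (Lower bound).** For every design, every estimator and every nonempty $S\subseteq\{1,\dots,K\}$,
$$\prod_{k\in S}\mathrm{MSE}_k\ \ge\ c\,n^{-\min(J,|S|)} .$$
The bound remains true if $b=0$ and the kernels are restricted to smooth densities with $C^p$ norm at most $B$. Here $p$ and $B>0$ are arbitrary, and $c$ then also depends on them.

**Theorem 4.2 (Ramp designs).** Suppose $T/h>1$ is not an integer. There are constants $C$ and $M$ with the following property. For every $n$ and every $\alpha\in[0,1]^K$ with $\sum_k\alpha_k\le J$, some deterministic binary design with at most $M$ switches admits linear estimators with
$$\mathrm{MSE}_k\le C\,n^{-\alpha_k},\qquad k=1,\dots,K .$$

Applying Theorem 4.1 to singletons and to the full set gives a complete description of the rates.

**Corollary 4.1 (Attainable rates).** Suppose $T/h>1$ is not an integer, and let $\alpha\in[0,\infty)^K$. The rates $\mathrm{MSE}_k=O(n^{-\alpha_k})$ are jointly attainable if and only if $\max_k\alpha_k\le1$ and $\sum_k\alpha_k\le J$. Moreover,
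$$\inf_{\text{design, estimator}}\ \max_k\mathrm{MSE}_k\ \asymp\ n^{-\min(1,J/K)} .$$

Proposition 4.1 and Theorem 4.2 both concern a bounded number of switches. They differ in where the switches may be placed. Xiong et al. (2024) find that tuning the exact switching times brings only a mild gain in their case study. In an overloaded market with many events, the freedom to tune these times separates an error floor from consistency.

**Remark 4.1 (Randomization).** Each $W_k$ may be replaced by $1-W_k$ on $[0,T]$ according to a fair coin. This changes only known signs and the constant terms of the outcome polynomials. Theorem 4.2 therefore also holds with $\mathbf P(W_k(t)=1)=1/2$ for all $k$ and all $t\in[0,T]$.

### 4.3. A Bayes Lower Bound

Xiong et al. (2024) compare designs under a prior on CECs. For a Brownian prior, we obtain a bound with explicit constants.

**Theorem 4.3 (Bayes risk).** Let $b=0$. Let the CECs be $h^{-1/2}B_k(u)$ for $0\le u\le h$, where the $B_k$ are independent standard Brownian motions. Let $N=n/\sigma^2>1$. For all $K,T,h$, every design and every estimator,
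$$\Big(\prod_{k=1}^K\mathbb E(\hat\delta_k-\delta_k)^2\Big)^{1/K}\ \ge\ \frac{N^{-T/(Kh)}}{(6+\sqrt{\log N})^2},$$
where the expectation includes the prior.

Under this prior each GATE is standard normal. The outcome is well defined because each $W_k$ is a step function. The exponent $T/(Kh)$ is within $1/K$ of $J/K$.

### 4.4. Periodic Baselines

**Theorem 4.4 (Periodicity).** Let $P$ be known, with $h\le P<T$. Replace $b$ by an unknown measurable $P$-periodic function bounded by one. Put $T'=T-P+h$ and $J'=\lfloor T'/h\rfloor$, and let constants depend also on $P$.

(a) The inequality of Theorem 4.1 holds with $J'$ in place of $J$.

(b) If $T'/h$ is not an integer, Theorem 4.2 holds with $J'$ in place of $J$, using $O(n)$ switches.

For example, take a two-week horizon and $h=25$ hours. The total exponent is $13$ with a constant baseline and $7$ with an unknown weekly pattern. For $26$ experiments, the minimax rates are $n^{-1/2}$ and $n^{-7/26}$, respectively.

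## 5. Discussion and Conclusion

In the additive model, the horizon fixes the total rate exponent available to simultaneous experiments. Adaptivity cannot increase it. When $T/h>1$ is not an integer, coordinated switching can divide it freely, subject to a limit of one per experiment.

The results have four limitations.

1. The rates require noise that averages out. If the errors have conditional mean zero and a conditional covariance matrix of norm at most $\kappa\sigma^2$, with $1\le\kappa\le n$, our upper bound proof applies with $n/\kappa$ in place of $n$. Correlation that persists over a fixed time span makes $\kappa$ of order $n$, and then we obtain no convergence.
2. The design relies on additivity and time invariance, and its number of switches grows very quickly with $K$.
3. The lower bounds use infinite-dimensional families of CECs. They do not cover curves known to lie in a fixed spline space.
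4. When $T/h$ is an integer, our arguments give the lower bound with $J$ and the upper bound with $J-1$. We leave this case open, as well as the rates under unequal carryover durations.

## References

Apostol, T. M. 1976. *Introduction to Analytic Number Theory*. Springer.

Bojinov, I., D. Simchi-Levi, J. Zhao. 2023. Design and analysis of switchback experiments. *Management Science* 69(7) 3759–3777.

Camlibel, M. K., H. J. van Waarde, P. Rapisarda. 2024. The shortest experiment for linear system identification. arXiv:2407.12509.

Cover, T. M. 1972. Broadcast channels. *IEEE Transactions on Information Theory* 18(1) 2–14.

Guo, W., T. Liang. 2026. Experimental design when N equals one. arXiv:2606.28200.

Hu, Y. 2026. Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y., S. Wager. 2022. Switchback experiments under geometric mixing. arXiv:2209.00197.

Karlin, S. 1968. *Total Positivity*, Vol. I. Stanford University Press.

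Liang, T., B. Recht. 2023. Randomization inference when N equals one. arXiv:2310.16989.

McNaughton, R. 1959. Scheduling with deadlines and loss functions. *Management Science* 6(1) 1–12.

Schoenberg, I. J. 1946. Contributions to the problem of approximation of equidistant data by analytic functions. *Quarterly of Applied Mathematics* 4 45–99.

Xiong, R., A. Chin, S. Taylor. 2023. Bias-variance tradeoffs for designing simultaneous temporal experiments. *Proceedings of Machine Learning Research* 218 115–131.

Xiong, R., A. Chin, S. J. Taylor. 2024. Data-driven switchback experiments: Theoretical tradeoffs and empirical Bayes designs. arXiv:2406.06768.

## Appendix A. Proof of Main Results

### A.1. Proof of Proposition 4.1

Let $m=\lfloor hM/T\rfloor$, so that $K(m+1)>M$. Write the realized assignments as polynomials $w_k(z)=\sum_{r=0}^{M-1}W_k(rT/M)z^r$. Consider the congruence
$$\sum_k w_k(z)G_k(z)\equiv0\pmod{z^M},\qquad \deg G_k\le m .$$
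It imposes $M$ linear equations on $K(m+1)$ unknowns, so it has a nonzero solution. Since $1-z$ is invertible modulo $z^M$, we may divide the $G_k$ by their largest common power of $1-z$. Then $G_k(1)\ne0$ for some $k$.

Place the coefficients of $G_k$ as atoms at $0,T/M,\dots,mT/M$. Scale all kernels by a common factor so that each has total variation at most one. These kernels give $Y_t=b$ on $[0,T)$ and $\delta_k\neq0$ for some $k$.

Fix such kernels for each of the $2^{KM}$ assignments, and take $b=0$. Under zero kernels, some assignment has probability at least $2^{-KM}$. On that event, the data have the same law under zero kernels and under the kernels fixed for that assignment. The two risks for experiment $k$ thus sum to at least $2^{-KM}\delta_k^2/2$. Minimizing over the finitely many assignments gives $c_M$. ∎

### A.2. Proof of Theorem 4.1

We first prove two deterministic lemmas. Let $0\le t_1\le\dots\le t_n\le T$, let $V_1,\dots,V_n\in\mathbb R^K$, and let $A$ be a $K\times K$ matrix. Let $w:\mathbb R\to[-1,1]^K$ be measurable and vanish on $(-\infty,0)$. Define
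$$\Phi(u)=\sum_iV_i\,w(t_i-u)^\top,\qquad D(s)=A-s\int_0^\infty\Phi(u)e^{-su}\,du .\tag{A.1}$$
Since $\Phi(u)=0$ for $u>T$, the matrix function $D$ is entire. Also $D(0)=A$, and
$$D(s)=s\int_0^h(A-\Phi(u))e^{-su}du+e^{-sh}\Big(A-s\int_0^\infty\Phi(h+u)e^{-su}du\Big).\tag{A.2}$$

Entrywise bounds would let a $j\times j$ minor of $D$ grow at exponential rate $jT$ in the left half-plane. The first lemma shows that the rate is only $T$, because all experiments share one time axis.

**Lemma A.1 (Growth of minors).** For every $j\times j$ minor $m$ of $D$, every $x>0$ and every real $\omega$,
$$|m(\mathrm i\omega)|\le e^{Tx}\,|2x+\mathrm i\omega|^j\sup_{\operatorname{Re}s=x}\frac{|m(s)|}{|s|^j}.$$

*Proof.* We have $D(s)=A-sF(s)$, where
$$F(s)=\sum_iV_i\int_0^T\mathbf 1\{r<t_i\}\,e^{-s(t_i-r)}\,w(r)^\top dr .$$
Apply the Cauchy–Binet formula to the sum and then to the integral. A $p\times p$ minor of $F$ becomes a sum over $i_1<\dots<i_p$ of integrals over $0<r_1<\dots<r_p<T$. Each integrand is a bounded factor, independent of $s$, times
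$$\det\big[\mathbf 1\{r_{a'}<t_{i_a}\}\big]_{a,a'\le p}\ \exp\Big(-s\sum_{a=1}^p(t_{i_a}-r_a)\Big).$$

The rows of this zero-one matrix are initial strings of ones with nondecreasing lengths. It is nonsingular only if the lengths are $1,2,\dots,p$, which means
$$r_1<t_{i_1}\le r_2<t_{i_2}\le\dots\le r_p<t_{i_p}.$$
The intervals $(r_a,t_{i_a})$ are then disjoint subsets of $[0,T]$, so the sum in the exponent lies in $[0,T]$.

Every minor of $F$ is therefore $O(\max(1,e^{-T\operatorname{Re}s}))$. Expanding $m$ in minors of $F$ gives
$$m(s)=O\big((1+|s|)^j\max(1,e^{-T\operatorname{Re}s})\big).$$
The implied constants may depend on $A$ and the $V_i$.

It follows that $e^{Ts}m(s)/(2x-s)^j$ is bounded and holomorphic on $\operatorname{Re}s\le x$. By the Phragmén–Lindelöf principle, a bounded holomorphic function on a closed half-plane is bounded by its supremum on the boundary line. On that line $|2x-s|=|s|$, which gives the claim. ∎

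**Lemma A.2 (Determinant bound).** Suppose $T<(J+1)h$, $0<\nu\le1$, and
$$\int_0^h\|A-\Phi(u)\|_F^2\,du\le L,\qquad\sum_i\|V_i\|\le L/\nu .$$
Then $|\det A|\le C\nu^{-\min(J,K)}$, where $C$ depends only on $K,T,h,J,L$.

*Proof.* Fix $x>0$ with $3^Ke^{(T-(J+1)h)x}\le1/2$. Dividing the two terms of (A.2) by $s+2x$ gives
$$\frac{D(s)}{s+2x}=E(s)+e^{-sh}R(s).$$
The entries of $\Phi$ are at most $C/\nu$ in absolute value. By the first hypothesis, so are those of $A$. Hence, on $\operatorname{Re}s\ge0$, the entries of $E$ are bounded by $C$ and those of $R$ by $C/\nu$.

Let $\rho_j$ be the supremum over this half-plane of the absolute values of all $j\times j$ minors of $R$. Put $\rho_0=1$ and $\bar\rho_j=\rho_0+\dots+\rho_{j-1}$. Then $\rho_j\le C\nu^{-j}$. By Phragmén–Lindelöf, $\rho_j$ is also the supremum over the imaginary axis.

Let $m$ and $r$ be corresponding $j\times j$ minors of $D$ and $R$. Expand the minor of $E+e^{-sh}R$ by multilinearity and Laplace expansion. This gives
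$$\Big|\frac{m(s)}{(s+2x)^j}-e^{-jhs}r(s)\Big|\le C\bar\rho_j\qquad(\operatorname{Re}s\ge0).\tag{A.3}$$

On $\operatorname{Re}s=x$ we have $|s+2x|\le3|s|$. Apply (A.3) on the imaginary axis, then Lemma A.1, and then (A.3) on $\operatorname{Re}s=x$. We obtain
$$|r(\mathrm i\omega)|\le3^je^{Tx}\big(e^{-jhx}\rho_j+C\bar\rho_j\big)+C\bar\rho_j .$$

For $j>J$, the choice of $x$ gives $\rho_j\le\rho_j/2+C\bar\rho_j$. Since $\rho_j$ is finite, $\rho_j\le2C\bar\rho_j$. By induction, $\rho_j\le C\nu^{-\min(j,J)}$ for all $j\le K$. Taking $s=0$ and $j=K$ in (A.3) finishes the proof. ∎

*Proof of Theorem 4.1.* Setting the kernels outside $S$ to zero reduces the claim to $S=\{1,\dots,K\}$. It suffices to treat the smooth class with $b=0$, and we may assume that the MSEs are finite.

*The prior.* Choose $h'<h$ with $T<(J+1)h'$. Let $\psi$ be a smooth probability density supported in $[0,h-h']$. Give $g_k$ the random density
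$$u\mapsto\gamma\int_0^{h'}\psi(u-r)\,dB_k(r),$$
where the $B_k$ are independent Brownian motions. By integration by parts, its $C^p$ norm and $L^1$ norm are at most $C\gamma\sup_{r\le h'}|B_k(r)|$. Fix $\gamma>0$ so small that all kernels lie in the class with probability at least $3/4$. With $w_k=\psi*W_k$, we have
$$\delta_k=\gamma B_k(h'),\qquad Y_t=\gamma\sum_k\int_0^{h'}w_k(t-u)\,dB_k(u).$$

*The posterior.* The assignment rule contributes no parameter-dependent factor to the likelihood. The posterior is therefore the same as if the realized event times and assignments had been fixed in advance.

In that fixed-design model, the posterior of $\delta$ is Gaussian, with a mean linear in the outcomes. Its covariance $\Sigma$ is positive definite, since both the errors and the prior on $\delta$ are nondegenerate. Put $A=\Sigma^{-1/2}$, and write $A$ times the posterior mean as $\sum_iV_iY^{(i)}$. In the fixed-design model, $A\delta-\sum_iV_iY^{(i)}$ has identity covariance. Taking its trace gives
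$$\gamma^2\int_0^{h'}\|A-\Phi(u)\|_F^2\,du+\sigma^2\sum_i\|V_i\|^2=K.\tag{A.4}$$
In particular, $\sum_i\|V_i\|\le\sqrt{nK}/\sigma$. Lemma A.2, with $h'$ in place of $h$, gives $\det A\le Cn^{\min(J,K)/2}$ for every realized design.

*Conclusion.* Consider the event that $|\hat\delta_k-\delta_k|\le2\sqrt{K\,\mathrm{MSE}_k}$ for all $k$. By Markov's inequality, it has probability at least $3/4$ at each parameter in the class. Its probability under the prior is thus at least $9/16$.

Given the data, this event requires $\delta$ to lie in a specified box. The posterior density of $\delta$ is at most $\det A$. Therefore
$$\frac9{16}\le Cn^{\min(J,K)/2}\prod_k4\sqrt{K\,\mathrm{MSE}_k}.$$
Squaring proves the theorem. ∎

### A.3. Proof of Theorem 4.2

For a polynomial $Q$, let $\|Q\|$ be its largest coefficient in absolute value. We write $\{t\}$ for the fractional part of $t$.

**Lemma A.3 (Binary ramps).** Fix $K$ and $\eta>0$. There are constants $M_0,C$ and a bounded probability density $\varphi$ on $[0,\eta]$ with the following property. For every $1\le k\le K$ and $a\in(0,1]$, there is a function $U_{k,a}$ on $\mathbb R$ such that:

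1. On $[0,1)$, it is binary and has at most $M_0$ switches.
2. The convolution $\varphi*U_{k,a}$ is a polynomial of degree $k$, with leading coefficient $a$ and norm at most $Ca$.

*Proof.* Choose distinct primes $p_e$, indexed by $e\in\{0,1\}^K$, with $(K+1)\sum_e1/p_e\le\eta$. By the Chinese remainder theorem, there are positive integers $q_1,\dots,q_K$ such that $p_e$ divides $q_r+e_r$ for all $e$ and $r$. Put $q_0=\prod_ep_e$, and define
$$U_{k,a}(t)=\mathbf 1\big\{\{q_0t\}<a\big\}\prod_{r=1}^k\big(\lfloor(q_r+1)t\rfloor-\lfloor q_rt\rfloor\big).$$
Every factor is binary on $[0,1)$. The number of switches there is at most $2q_0+\sum_{r=1}^K(2q_r+1)$. This proves part 1.

The $r$th factor of the product equals $t+\{q_rt\}-\{(q_r+1)t\}$. Expanding gives $3^k$ terms of the form $t^d\pi(t)$. Each $\pi$ contains at most one of $\{q_rt\}$ and $\{(q_r+1)t\}$ for each $r$. Let $e_r=1$ exactly when it contains the latter. Then $p_e$ divides every frequency in $\pi$, so $\pi$ has period $1/p_e$.

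Because of the indicator, the mean $\bar\pi$ satisfies $|\bar\pi|\le a$. Exactly one term has $d=k$, and it has $\bar\pi=a$.

Let $\chi_e$ be the uniform density on $[0,1/p_e]$. If $\pi_0$ has period $1/p_e$ and mean zero, then
$$\big(\chi_e*(t^d\pi_0)\big)(t)=\sum_{l=1}^d\binom dl\,t^{d-l}\int(-u)^l\pi_0(t-u)\chi_e(u)\,du,$$
since the term $l=0$ vanishes. Each integral is again periodic in $t$ with mean zero. Thus $d+1$ convolutions with $\chi_e$ annihilate $t^d\pi_0$.

Let $\varphi$ be the convolution of $K+1$ copies of every $\chi_e$. Then $\varphi*(t^d\pi)=\bar\pi\,(\varphi*t^d)$ for each term, and $\varphi*t^d$ is a fixed monic polynomial of degree $d$. This proves part 2. ∎

**Lemma A.4 (Decoding).** Let $a_{jk}$ be as in Section 2.3. Let $Q_{jk}$ be known polynomials of degree at most $k$, with $t^k$-coefficient $a_{jk}$ and $\|Q_{jk}\|\le Ca_{jk}$. For arbitrary constants $b_j$, let
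$$Z_j=b_j+\sum_kg_k*Q_{jk},\qquad j=1,\dots,J .$$
Suppose every coefficient of every $Z_j$ is estimated with root MSE at most $C\nu$. Then a known linear combination of these estimates recovers $\delta_k$ with root MSE at most $C'\nu^{\alpha_k}$, where $C'$ does not depend on $\nu$ or $\alpha$.

*Proof.* For a polynomial $Q$ of degree at most $K$, convolution with $g_k$ does not raise the degree. It multiplies the top coefficient by $\delta_k$, and $\|g_k*Q\|\le C\|Q\|$.

*Straddling experiments.* If $k$ straddles $j$, then $Q_{jl}=0$ for all $l>k$. The $t^k$-coefficient of $Z_j$ is therefore $\nu^{1-\alpha_k}\delta_k$. Dividing its estimate by $\nu^{1-\alpha_k}$ gives the claim.

*Cancellation across windows.* Suppose $p$ straddles $j$. The polynomial $Q_{j+1,p}$ is monic of degree $p$ and has bounded norm. It and its derivatives form a triangular basis of the polynomials of degree at most $p$, and the change of basis has bounded inverse. Hence there is a constant-coefficient differential operator $\Lambda_j$, of order at most $p$ and with coefficients $O(\nu^{1-\alpha_p})$, such that
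$$\Lambda_jQ_{j+1,p}=Q_{jp}.$$
If no experiment straddles $j$, put $\Lambda_j=0$. In particular, $\Lambda_J=0$. Working downward from $j=J$, define
$$\tilde Z_j=Z_j-\Lambda_j\tilde Z_{j+1},\qquad\tilde Q_{jl}=Q_{jl}-\Lambda_j\tilde Q_{j+1,l}.$$
Differentiation commutes with convolution, so $\tilde Z_j$ is a constant plus $\sum_lg_l*\tilde Q_{jl}$. Also $\deg\tilde Q_{jl}\le l$. The operators have bounded coefficients, so the coefficients of $\tilde Z_j$ are estimated with root MSE $O(\nu)$.

We claim that whenever $j-1<\beta_k\le j$,
$$\tilde Q_{jk}=Q_{jk}\qquad\text{and}\qquad\|\tilde Q_{jl}\|\le C\nu^{\beta_k-j+1}\quad\text{for all }l>k.\tag{A.5}$$
The equality holds because experiment $k$ has zero amplitude after window $j$. We prove the inequality by downward induction on $j$. Let $l>k$.

- If $\beta_l\le j$, then $l$ is interior to window $j$. Hence $\tilde Q_{jl}=Q_{jl}$, whose norm is at most $C\nu^{\beta_{l-1}-j+1}\le C\nu^{\beta_k-j+1}$. This covers all $l$ when $j=J$.
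- If $\beta_l>j$ and no experiment straddles $j$, then $\tilde Q_{jl}=0$.
- If $\beta_l>j$ and $p$ straddles $j$, then $k<p\le l$ and $j<\beta_p<j+1$. By the choice of $\Lambda_j$, we have $\tilde Q_{jp}=0$. For $l>p$ we have $Q_{jl}=0$, and (A.5) for window $j+1$ and experiment $p$ gives
$$\|\tilde Q_{jl}\|\le C\nu^{1-\alpha_p}\nu^{\beta_p-j}=C\nu^{\beta_{p-1}-j+1}\le C\nu^{\beta_k-j+1}.$$

*Interior experiments.* Let $k$ be interior to window $j$. Experiments $l<k$ do not contribute to the $t^k$-coefficient of $\tilde Z_j$. By (A.5), this coefficient is
$$\nu^{\beta_{k-1}-j+1}\delta_k+O(\nu^{\beta_k-j+1}).$$
Its estimation error is $O(\nu)$, and $\nu\le\nu^{\beta_k-j+1}$. Dividing by $\nu^{\beta_{k-1}-j+1}$ gives root MSE $O(\nu^{\alpha_k})$. ∎

*Proof of Theorem 4.2.* If $\alpha_k=0$, set $W_k=0$ and $\hat\delta_k=0$. We may therefore assume that all $\alpha_k>0$.

Rescale time as in Section 2.3, and apply Lemma A.3 with $\eta=(1-h)/2$. Set $U_{k,0}=0$, and use the design
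$$W_k(j-1+t)=U_{k,a_{jk}}(t),\qquad0\le t<1 .$$
It has at most $KJ(M_0+1)$ switches.

Put $Q_{jk}=\varphi*U_{k,a_{jk}}$. For $h+\eta\le t<1$, the average $(\varphi*Y)(j-1+t)$ involves only assignments in window $j$. It therefore equals
$$Z_j(t)=b+\sum_k(g_k*Q_{jk})(t).$$

Choose polynomials $L_0,\dots,L_K$ dual to $1,t,\dots,t^K$ in $L^2[h+\eta,1]$. Integrating against $L_d$ expresses the $t^d$-coefficient of $Z_j$ as $\int_0^Tv(t)Y_t\,dt$. Here $v$ is bounded and does not depend on $n$ or $\alpha$. The estimator
$$\frac1n\sum_{i=1}^n\frac{v(t_i)}{f(t_i)}\,Y^{(i)}\tag{A.6}$$
is unbiased for this coefficient. Since $|Y_t|\le K+1$, its variance is at most $C/n$. Lemma A.4 completes the proof. ∎

### A.4. Proof of Theorem 4.3

Identity (A.4) holds with $h'=h$, $\gamma=h^{-1/2}$ and $w=W$. Write $\|\cdot\|_*$ for the sum of singular values. By (A.4) and the Cauchy–Schwarz inequality,
$$\|\Phi(u)\|_*\le\sqrt K\sum_i\|V_i\|\le K\sqrt N,\qquad\int_0^h\|A-\Phi(u)\|_*^2\,du\le K^2h .$$
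Averaging over $u\in[0,h]$ then gives $\|A\|_*\le K(1+\sqrt N)$.

Let $x=(\log N)/(2h)$. On $\operatorname{Re}s=x$, equation (A.2) yields
$$\frac{\|D(s)\|_*}{K}\le\frac{|s|}{x}\Big(\sqrt{hx/2}+e^{-hx}(1+2\sqrt N)\Big)\le\frac{|s|}{2x}\big(6+\sqrt{\log N}\big).$$
The arithmetic–geometric mean inequality gives $|\det D|\le(\|D\|_*/K)^K$. Lemma A.1 with $j=K$ and $\omega=0$ now shows
$$\det A\le N^{T/(2h)}\big(6+\sqrt{\log N}\big)^K .$$

The Bayes risk of experiment $k$ is at least $\mathbb E\Sigma_{kk}$. By the inequalities of Jensen and Hadamard,
$$\prod_k\mathbb E\Sigma_{kk}\ge\exp\big(\mathbb E\log\det\Sigma\big)\ge N^{-T/h}\big(6+\sqrt{\log N}\big)^{-2K}.$$
Taking $K$th roots proves the theorem. ∎

### A.5. Proof of Theorem 4.4

*Part (a).* Follow Section A.2, choosing $h'<h$ with $T'<(J'+1)h'$. Give the baseline the independent prior
$$b(t)=\gamma\big(\xi+B_0(t\bmod P)\big),$$
where $\xi$ is standard normal and $B_0$ is an independent Brownian motion. For small $\gamma$, all parameters lie in the class with probability at least $3/4$. The left side of (A.4) gains the term $\mathbb E\|\sum_iV_ib(t_i)\|^2$, computed for the fixed realized design. This term is therefore at most $K$.

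For a smooth function $y$, the variable $\zeta=y(0)\xi+\int_0^Py'\,dB_0$ satisfies $\mathbb E[\zeta b(t)]=\gamma\,y(t\bmod P)$. Take $y=w_k(\cdot-u)$. Its value and derivative are bounded uniformly over designs, because $w_k=\psi*W_k$. The Cauchy–Schwarz inequality then gives
$$\Big\|\sum_iV_i\,w\big((t_i\bmod P)-u\big)^\top\Big\|_F\le C .$$
Subtract this matrix from $\Phi(u)$, and call the result $\Phi^\circ(u)$. Then $\int_0^{h'}\|A-\Phi^\circ(u)\|_F^2\,du\le C$.

Define
$$w^\circ(t)=\big(w(t-h+P)-w(t-h)\big)\mathbf 1\{0\le t\le T'\},$$
which takes values in $[-1,1]^K$. For $0\le q<\lfloor t_i/P\rfloor$, put $t_{iq}=(t_i\bmod P)+qP+h$, which lies in $[h,T']$. Telescoping gives
$$\Phi^\circ(u)=\sum_{i,q}V_i\,w^\circ(t_{iq}-u)^\top\qquad(0\le u\le h').$$
This has the form (A.1) with horizon $T'$, and its weights have total norm at most $C\sqrt n$. Lemma A.2 gives $\det A\le Cn^{\min(J',K)/2}$. The rest of the proof of Theorem 4.1 is unchanged.

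*Part (b).* Rescale time so that $T'=J'$, and define the amplitudes for $J'$ windows. Put $w_k(j-1+t)=a_{jk}t^k$ for $0\le t<1$, and $w_k=0$ outside $[0,T')$. With $\lambda=P/(T+h)$, define fractional assignments
$$\bar W_k(t)=\lambda\sum_{q\ge1}w_k(t+h-qP).$$
They vanish for $t<0$ and lie in $[0,1]$ for $t\le T$. They also satisfy $\bar W_k(t+P)-\bar W_k(t)=\lambda w_k(t+h)$. Under these assignments,
$$Y_{t-h+P}-Y_{t-h}=\lambda\sum_k(g_k*w_k)(t)\qquad(h\le t\le T').$$

On $[j-1+h,j)$, the right side is $\lambda Z_j(t-j+1)$, with $Q_{jk}=a_{jk}t^k$ and $b_j=0$. Choose smooth, compactly supported functions on $(h,1)$ that are dual to $1,t,\dots,t^K$. Each coefficient of $Z_j$ then equals $\int v(t)Y_t\,dt$ for a fixed smooth $v$ compactly supported in $(0,T)$.

Split $[0,T]$ into $n$ equal cells. In each cell, let $W_k$ equal one on an initial segment and zero afterward, with the same integral as $\bar W_k$. Then $|\int_0^t(W_k-\bar W_k)|\le T/n$ for all $t\le T$. By integration by parts, replacing $\bar W$ by $W$ changes $\int v(t)Y_t\,dt$ by $O(1/n)$. Estimator (A.6) therefore has root MSE $O(\nu)$ for each coefficient, and Lemma A.4 applies. ∎
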